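# Self-Concordant Analysis of Maximum Likelihood under Minimal Excitation

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a fixed design, least squares converges almost surely as soon as the smallest eigenvalue of the information matrix diverges. For generalized linear models (GLM), the almost sure theory has two limitations. Sharp rates are known only for well-conditioned designs, and unbounded regressors require the smallest eigenvalue $\lambda_n$ to dominate a power of the largest. We address both for self-concordant GLM, such as logistic and Poisson regression. For every bounded design with $\lambda_n\to\infty$, the maximum likelihood estimator obeys a law of the iterated logarithm with exact rate $\sqrt{2\log\log\lambda_n/\lambda_n}$. This follows from a non-asymptotic linearization that holds at all times. For unbounded designs, we prove strong consistency when the leverages decay at an iterated-logarithmic speed. A counterexample shows that their mere convergence to zero is not enough.

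## 1 INTRODUCTION

Regression models are often refitted as data accumulate, and one then needs guarantees on the whole sequence of estimates. For linear models with deterministic regressors, Lai, Robbins and Wei (1979) showed that least squares is strongly consistent whenever the information diverges in every direction, however unevenly. GLM extend linear models to binary and count responses, but the analysis of their Maximum Likelihood Estimator (MLE) meets two obstacles. The first is **(1)** that the non-linearity lets errors in well-explored directions leak into poorly explored ones, so that the *largest* eigenvalue enters the analysis. The second is **(2)** that with unbounded regressors, the curvature of the log-likelihood has no uniform lower bound.

Obstacle **(1)** is usually assumed away. The available laws of the iterated logarithm take all eigenvalues of order $n$ (Yang et al., 2019). Without such a restriction, the best statement we know is that of Chen, Hu and Ying (1999), whose rate has a logarithm in place of an iterated logarithm.

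Obstacle **(2)** was treated by Fahrmeir and Kaufmann (1985). Diverging information and vanishing leverages give consistency in probability and asymptotic normality. For strong consistency, however, they require a polynomial relation between the extreme eigenvalues.

Two questions therefore remain. What is the almost sure rate of the MLE when only $\lambda_n\to\infty$ is assumed? And do the conditions for asymptotic normality already imply strong consistency?

This paper answers both. Our starting point comes from a different problem, non-stationary bandits. There, Russac, Faury, Cappé and Garivier (2021) use self-concordance to bound the error of a regularized MLE in terms of itself. They solve this implicit inequality instead of confining the estimator to a compact set. We center their inequality at the linearized estimator rather than at the true parameter. It is then driven by a quantity that is summable over the entire infinite design, and the largest eigenvalue disappears.

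## 2 BACKGROUND

### 2.1 Setting and Assumptions

The regressors $x_1,x_2,\ldots\in\mathbb R^d$ are deterministic. The responses are independent, and $y_i$ has density $\exp(y\eta_i-b(\eta_i))$ with respect to a fixed measure, where $\eta_i=x_i^\top\theta^\star$. The function $b$ is finite on $\mathbb R$, and $\mu=\dot b$ is the mean function.

**Assumption 1** (Self-concordance). $\dot\mu>0$ and $|\ddot\mu|\le\dot\mu$.

**Assumption 2** (Bounded regressors). $\|x_i\|\le1$ for all $i$.

Any other bound reduces to this one by rescaling. Let $\epsilon_i=y_i-\mu(\eta_i)$ and $\sigma_i^2=\dot\mu(\eta_i)$, and define
$$
H_n=\sum_{i\le n}\sigma_i^2x_ix_i^\top,\qquad S_n=\sum_{i\le n}\epsilon_ix_i,\qquad \lambda_n=\lambda_{\min}(H_n).
$$
When $\lambda_n>0$, we also set
$$
z_n=H_n^{-1}S_n,\qquad \tau_n=\operatorname{tr}H_n^{-1},\qquad h_n=x_n^\top H_n^{-1}x_n .
$$
We call $\theta^\star+z_n$ the *linearized estimator* and $h_n$ the *leverage*. The MLE $\hat\theta_n$ is the minimizer over $\mathbb R^d$, if it exists, of the strictly convex function
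$$
F_n(\theta)=\sum_{i\le n}\big[b(x_i^\top\theta)-y_ix_i^\top\theta\big].
$$
We write $\|u\|_A^2=u^\top Au$. The letter $C$ denotes universal constants that may change from line to line.

### 2.2 Ill-Conditioned Designs

The likelihood equation reads $\hat\theta_n-\theta^\star=G_n^{-1}H_nz_n$, where
$$
G_n=\sum_{i\le n}\alpha\big(\eta_i,x_i^\top(\hat\theta_n-\theta^\star)\big)x_ix_i^\top,\qquad \alpha(\eta,t)=\int_0^1\dot\mu(\eta+vt)\,dv .
$$
The linear theory gives $z_n\to0$, so it is tempting to conclude from $G_n\asymp H_n$. This does not work. Take the regressors $(1,\varepsilon)$ and $(1,-\varepsilon)$, with weights $(1,1)$ in $H$ and $(3,1)$ in $G$. Then $H\preceq G\preceq3H$, yet
$$
G^{-1}H\,(1,0)^\top=\big(2/3,\,-1/(3\varepsilon)\big)^\top .
$$

For bounded designs, Chen et al. (1999) state the rate $o\big(\sqrt{(\log\lambda_n)^{1+\kappa}/\lambda_n}\big)$ for every $\kappa>0$. As we recall it, their proof uses a matrix comparison of this kind, and the gap was reported by Zhang and Liao (2008) and den Boer and Zwart (2014). None of our claims depends on that recollection. We compare with their statement at face value, and we also obtain a proof of it (Corollary 1).

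### 2.3 Implicit Inequalities

Building on Bach (2010) and Faury et al. (2020), Russac et al. (2021) apply the bound
$$
\alpha(\eta,t)\ge\frac{\dot\mu(\eta)}{1+|t|}\tag{1}
$$
at the unprojected estimator. In our setting, their argument gives $X\le(1+X/\sqrt{\lambda_n})\|S_n\|_{H_n^{-1}}$ for $X=\|\hat\theta_n-\theta^\star\|_{H_n}$. This is informative when $\|S_n\|^2_{H_n^{-1}}<\lambda_n$. Along a trajectory, however, $\|S_n\|^2_{H_n^{-1}}$ can reach the order $\log\log\lambda_{\max}(H_n)$, which may exceed $\lambda_n$ infinitely often.

Jun et al. (2021) use a related implicit inequality for fixed-design logistic regression. Their bound holds at one time and grows with the number of distinct regressors.

### 2.4 Contributions

We first prove a linearization of the MLE that is uniform in time (Theorem 1) and deduce the exact almost sure rate (Theorem 2). We then treat unbounded regressors (Theorem 3) through a maximal inequality for least squares with adversarial weights (Theorem 5). Finally, we show that the conditions for asymptotic normality do not imply strong consistency (Theorem 4). Table 1 compares these results with earlier work.

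| Reference | Regressors | Condition besides $\lambda_n\to\infty$ | Almost sure error |
|---|---|---|---|
| Fahrmeir and Kaufmann (1985) | Unbounded | $\lambda_{\min}\gtrsim\lambda_{\max}^{1/2+\kappa}$ near $\theta^\star$ | $o(1)$ |
| Chen et al. (1999) | Bounded | None | $o\big(\sqrt{(\log\lambda_n)^{1+\kappa}/\lambda_n}\big)$ |
| Yang et al. (2019) | Bounded | $H_n\asymp nI$ | Order $\sqrt{\log\log n/n}$ |
| **Theorem 2** | Bounded | None | $\sqrt{2\log\log\lambda_n/\lambda_n}$, exact |
| **Theorem 3** | Unbounded | Assumption 3 | $o(\log\log\lambda_n/\sqrt{\lambda_n})$ |
| **Theorem 4** | Unbounded | $h_n\to0$ | May not vanish |

*Table 1: Almost sure guarantees for the MLE with a fixed design.*

## 3 RESULTS

### 3.1 Bounded Regressors

Once the first $m$ observations are informative enough, no deterministic continuation of the design is likely to drive the MLE away.

**Theorem 1.** *There are universal constants $c_0,C>0$ such that the following holds under Assumptions 1 and 2. Let $\ell\ge1$, and let $m$ satisfy $\lambda_m>0$ and $\ell\tau_m\le c_0$. With probability at least $1-2e^{-\ell}$, for all $n\ge m$ the MLE exists and*
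$$
\|\hat\theta_n-\theta^\star-z_n\|_{H_n}\le C\ell\sqrt{\tau_m},\qquad \|\hat\theta_n-\theta^\star\|\le C\sqrt{\ell\tau_m}.
$$
*For each fixed $u\in\mathbb R^d$, with probability at least $1-3e^{-\ell}$,*
$$
\sup_{n\ge m}|u^\top(\hat\theta_n-\theta^\star)|\le C\sqrt\ell\,\|u\|_{H_m^{-1}} .
$$

These bounds involve neither $n$, nor $\lambda_{\max}(H_n)$, nor a lower bound on $\dot\mu$.

**Theorem 2.** *Under Assumptions 1 and 2, suppose that $\lambda_n\to\infty$. Almost surely, the MLE exists for all large $n$,*
$$
\|\hat\theta_n-\theta^\star-z_n\|_{H_n}=O\!\left(\frac{\log\log\lambda_n}{\sqrt{\lambda_n}}\right),
\qquad\text{and}\qquad
\limsup_{n\to\infty}\sqrt{\frac{\lambda_n}{2\log\log\lambda_n}}\;\|\hat\theta_n-\theta^\star\|=1 .
$$

**Remark 1.** The condition $\lambda_n\to\infty$ is necessary, as is classical. If it fails, compactness gives a unit vector $u$ with $\sum_i\sigma_i^2(x_i^\top u)^2<\infty$. The laws of the data under $\theta^\star$ and $\theta^\star+u$ then have finite Kullback–Leibler divergence, so no estimator is consistent at both.

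### 3.2 Unbounded Regressors

For $k\ge0$, the $k$-th *epoch* is the set of $n$ with $2^k\le\det H_n<2^{k+1}$. Let $\xi_k$ be the largest leverage $h_n$ in this epoch, with $\xi_k=0$ if the epoch is empty.

**Assumption 3** (Leverage decay). For some $\kappa>0$, $\ \sum_{k:\,\xi_k>0}\exp(-\kappa/\sqrt{\xi_k})<\infty$.

Since $\lambda_{\max}(H_n)\ge2^{k/d}$ in epoch $k$, it suffices that $h_n=O\big((\log\log\lambda_{\max}(H_n))^{-2}\big)$. It also suffices that $\sum_nh_n^p<\infty$ for some $p>0$. By (3) below, this covers every bounded design.

**Theorem 3.** *Under Assumptions 1 and 3, suppose that $\lambda_n\to\infty$. Almost surely, the MLE exists for all large $n$,*
$$
\|\hat\theta_n-\theta^\star\|=o\!\left(\frac{\log\log\lambda_n}{\sqrt{\lambda_n}}\right),\qquad\text{and}\qquad\max_{i\le n}|x_i^\top(\hat\theta_n-\theta^\star)|\to0 .
$$

Assumption 3 cannot be weakened to $h_n\to0$.

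**Theorem 4.** *There is a Poisson regression with $d=4$ and a deterministic design such that $\lambda_n\to\infty$ and $\max_{i\le n}x_i^\top H_n^{-1}x_i\to0$, but almost surely $\|\hat\theta_n-\theta^\star\|>1$ for infinitely many $n$.*

By Fahrmeir and Kaufmann (1985), the MLE in this example is nevertheless consistent in probability and asymptotically normal.

## 4 KEY ARGUMENTS

This section presents the three main steps. Complete proofs are in the Appendix.

### 4.1 Recentering the Implicit Inequality

At the linearized estimator, the first-order part of the score cancels. What remains is controlled by
$$
Q_n=\sum_{i\le n}\sigma_i^2(x_i^\top z_n)^4 .
$$
Applying (1) at that point gives $X\le e(1+X/\sqrt{\lambda_n})\sqrt{Q_n}$ for $X=\|\hat\theta_n-\theta^\star-z_n\|_{H_n}$. Solving this inequality leads to a deterministic statement.

**Proposition 1.** *Under Assumptions 1 and 2, suppose that $\lambda_n>0$, $\|z_n\|\le1$ and $Q_n\le\lambda_n/36$. Then the MLE exists and $\|\hat\theta_n-\theta^\star-z_n\|_{H_n}\le6\sqrt{Q_n}$.*

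### 4.2 A Summable Potential

The self-normalized score can be unbounded along a trajectory, but $Q_n$ is not. If $\lambda_m>0$ and $i>m$, the Sherman–Morrison formula gives
$$
\sigma_i^2H_i^{-1}x_ix_i^\top H_i^{-1}\preceq H_{i-1}^{-1}-H_i^{-1}.\tag{2}
$$
Under Assumption 2, taking traces yields
$$
\sum_{i\ge1}\sigma_i^2\big(x_i^\top H_{i\vee m}^{-1}x_i\big)^2\le\sum_{i\ge1}\sigma_i^2\|H_{i\vee m}^{-1}x_i\|^2\le2\tau_m .\tag{3}
$$
Indeed, the terms $i\le m$ of the middle sum add up to $\tau_m$, and the others telescope. The usual elliptical potential grows like $\log\det H_n$, whereas its squared version (3) is bounded. We can therefore move the supremum over time inside the sum defining $Q_n$, with no union bound.

**Proposition 2.** *Under Assumptions 1 and 2, if $1\le\ell\le\lambda_m/4$, then*
$$
\Big\|\sup_{n\ge m}Q_n\Big\|_{L^\ell}\le C\ell^2\tau_m,\qquad\Big\|\sup_{n\ge m}\|z_n\|^2\Big\|_{L^\ell}\le C\ell\tau_m .
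$$

### 4.3 Least Squares with Adversarial Weights

For unbounded regressors, (3) is unavailable. Self-concordance still keeps $\alpha(\eta_i,t)/\sigma_i^2$ in $[1/e,e]$ for $|t|\le1$, however small $\sigma_i$ is. These ratios depend on the noise, so we control all their possible values at once.

Fix $N$ and $L\ge1$. For $f,g\in\mathbb R^N$, let $\langle f,g\rangle_n=\sum_{i\le n}f_ig_i$ and $|f|_n^2=\langle f,f\rangle_n$. Let $E\subset\mathbb R^N$ be a $d$-dimensional subspace on which $|\cdot|_{m_0}$ is a norm, and let $\zeta$ be any random vector in $\mathbb R^N$. For $n\ge m_0$ and a diagonal matrix $D$ with entries in $[1/L,L]$, let $f^E_{n,D}$ be the unique $f\in E$ such that
$$
\langle g,Df-\zeta\rangle_n=0\quad\text{for all }g\in E .
$$
Define
$$
Z^E_m=\max_{m\le n\le N}\ \sup_D\,|f^E_{n,D}|_m,\qquad [Y]_p=\sup_{t>0}t\,\mathbb P(|Y|>t)^{1/p}.
$$

**Theorem 5.** *Let $p\ge2$. Suppose that for all $a\in E$ and $m_0\le n'\le N$,*
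$$
\Big[\max_{n\le n'}|\langle a,\zeta\rangle_n|\Big]_p\le K|a|_{n'} .\tag{4}
$$
*Then $[Z^E_m]_p\le C_{d,L}K$ for all $m_0\le m\le N$, where $C_{d,L}$ depends only on $d$ and $L$.*

Thus the comparison that fails deterministically in Section 2.2 has a probabilistic substitute, uniform in time. Since no independence is required, we also recover the statement of Chen et al. (1999).

**Corollary 1.** *Let Assumption 2 hold, let $\mu$ be any $C^1$ function with $\dot\mu>0$, and let $y_i=\mu(\eta_i)+\epsilon_i$. Suppose that $\sum_ic_i\epsilon_i$ converges almost surely for every square-summable $(c_i)$, and that $\lambda_n\to\infty$. Almost surely, the equation $\sum_{i\le n}x_i(y_i-\mu(x_i^\top\theta))=0$ has a root for all large $n$, at distance $o\big(\sqrt{(\log\lambda_n)^{1+\kappa}/\lambda_n}\big)$ from $\theta^\star$ for every $\kappa>0$.*

## 5 DISCUSSION

**Origin of the Techniques.** The implicit inequality is due to Russac et al. (2021), and linearizing at a fixed sample size is classical. Induction on the dimension is the strategy of Lai et al. (1979), who rely on an exact orthogonality that adversarial weights destroy. Our replacement, Lemma 2, is a stopping-time argument in the spirit of sparse domination in harmonic analysis. For least squares, laws of the iterated logarithm go back to Lai and Wei (1982b).

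**Fixed Designs.** The restriction to deterministic regressors is essential. With adaptive designs, $\lambda_n\to\infty$ is insufficient even for least squares (Lai and Wei, 1982a).

**Remaining Gaps.** For unbounded regressors, we do not give a necessary and sufficient condition, nor do we claim that the rate in Theorem 3 is sharp. Our counterexample is Poisson, and we do not decide whether a logistic one exists. Our bound on $C_{d,L}$ is of order $e^{O(d^2)}$ for fixed $L$; Theorems 1 and 2 do not use it.

# Supplementary Material

Section A studies the linearized estimator, and Section B proves the results for bounded regressors. Section C establishes Theorem 5, which Section D applies. Section E constructs the counterexample.

## A THE LINEARIZED ESTIMATOR

### A.1 Useful Inequalities

Assumption 1 says that $\log\dot\mu$ is 1-Lipschitz, so
$$
e^{-|t|}\dot\mu(\eta)\le\dot\mu(\eta+t)\le e^{|t|}\dot\mu(\eta).\tag{5}
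$$
Integrating (5) gives (1), as well as
$$
|\mu(\eta+t)-\mu(\eta)-t\dot\mu(\eta)|\le\dot\mu(\eta)\,t^2\qquad\text{for }|t|\le1.\tag{6}
$$
It also gives $\log\mathbb Ee^{t\epsilon_i}\le\sigma_i^2(e^{|t|}-1-|t|)$, so the maximal form of Bernstein's inequality applies. Let $(c_i)$ be deterministic with $\sum_i\sigma_i^2c_i^2\le V$ and $|c_i|\le B$, and let $U=\sup_n|\sum_{i\le n}c_i\epsilon_i|$. For $\ell>0$ and $p\ge1$,
$$
\mathbb P\big(U>\sqrt{2V\ell}+B\ell\big)\le2e^{-\ell},\qquad\|U\|_{L^p}\le C(\sqrt{pV}+pB).\tag{7}
$$

### A.2 A Maximal Inequality

**Lemma 1.** *Under Assumptions 1 and 2, fix $u\in\mathbb R^d$ and let $v_n=u^\top H_n^{-1}u$. For $4\le p\le\lambda_m$ and $N\ge m$,*
$$
\Big\|\max_{m\le n\le N}|u^\top(z_n-z_m)|\Big\|_{L^p}\le C\Big(\sqrt{p(v_m-v_N)}+p\sqrt{v_m/\lambda_m}\Big).
$$
*Moreover, $\|\sup_{n\ge m}|u^\top z_n|\|_{L^p}\le C\sqrt{pv_m}$.*

*Proof.* Write $u^\top(z_n-z_m)=M_n+R_n$, where
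$$
M_n=\sum_{m<i\le n}u^\top H_i^{-1}x_i\,\epsilon_i,\qquad R_n=\sum_{i\le n}u^\top(H_n^{-1}-H_{i\vee m}^{-1})x_i\,\epsilon_i .
$$
Let $m\le n\le n'$. By (2), $\operatorname{Var}(M_{n'}-M_n)\le v_n-v_{n'}$. The coefficients of $M$ are at most $\sqrt{v_m/\lambda_m}$ in absolute value, so (7) bounds $\max_n|M_n|$ as required.

Since $\operatorname{Cov}(z_n,z_{n'})=H_{n'}^{-1}$, the variance of $u^\top(z_{n'}-z_n)$ equals $v_n-v_{n'}$. Hence $\operatorname{Var}(R_{n'}-R_n)\le4(v_n-v_{n'})$. For $i\le n'$, the coefficient of $\epsilon_i$ in $R_{n'}-R_n$ is $-u^\top Ax_i$, with $A=H_{i\vee n}^{-1}-H_{n'}^{-1}\succeq0$. By Cauchy–Schwarz, it is at most $\sqrt{(v_n-v_{n'})/\lambda_m}$ in absolute value. Using (7) and $p\le\lambda_m$,
$$
\|R_{n'}-R_n\|_{L^p}\le C\sqrt{p(v_n-v_{n'})}.
$$

We now chain over the values of $v_n$. Let $w=v_m-v_N$, which we may assume positive. For $l\ge-1$, let $\pi_l(n)$ be the smallest index in $[m,N]$ having the same value of $\lfloor2^l(v_m-v_n)/w\rfloor$ as $n$. Then $\pi_{-1}(n)=m$, $R_m=0$, and $R_{\pi_l(n)}=R_n$ for large $l$. At level $l\ge0$ there are at most $2^l+1$ pairs $(\pi_{l-1}(n),\pi_l(n))$, and the values of $v$ in each pair differ by at most $2^{1-l}w$. As $p\ge4$,
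$$
\Big\|\max_{m\le n\le N}|R_n|\Big\|_{L^p}\le C\sqrt{pw}\sum_{l\ge0}(2^l+1)^{1/4}2^{-l/2}\le C\sqrt{pw}.
$$
This proves the first claim. For the second, let $N\to\infty$ and bound $u^\top z_m$ by (7). ∎

### A.3 Proof of Proposition 2

We have
$$
\sup_{n\ge m}Q_n\le\sum_{i\ge1}\sigma_i^2\sup_{n\ge i\vee m}(x_i^\top z_n)^4 .
$$
Apply Lemma 1 at time $i\vee m$, with $u=x_i$ and $p=4\ell$. The $i$-th supremum has $L^\ell$ norm at most $C\ell^2(x_i^\top H_{i\vee m}^{-1}x_i)^2$. Minkowski's inequality and (3) give the first bound. The second follows in the same way from Lemma 1 applied to the $d$ coordinate vectors. ∎

## B ANALYSIS WITH BOUNDED REGRESSORS

### B.1 Proof of Proposition 1

Let $\bar\theta=\theta^\star+z_n$. Since $H_nz_n=S_n$,
$$
\nabla F_n(\bar\theta)=\sum_{i\le n}\big[\mu(\eta_i+x_i^\top z_n)-\mu(\eta_i)-\sigma_i^2x_i^\top z_n\big]x_i .
$$
Take $\Delta\in\mathbb R^d$ and let $X=\|\Delta\|_{H_n}$. By (6) and Cauchy–Schwarz, $|\Delta^\top\nabla F_n(\bar\theta)|\le X\sqrt{Q_n}$.

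Next, $|x_i^\top\Delta|\le X/\sqrt{\lambda_n}$, and (5) gives $\dot\mu(x_i^\top\bar\theta)\ge\sigma_i^2/e$. Using (1),
$$
\Delta^\top\nabla F_n(\bar\theta+\Delta)=\Delta^\top\nabla F_n(\bar\theta)+\sum_{i\le n}\alpha(x_i^\top\bar\theta,x_i^\top\Delta)(x_i^\top\Delta)^2
\ge X\left[\frac{X}{e(1+X/\sqrt{\lambda_n})}-\sqrt{Q_n}\right].
$$
The bracket is strictly increasing in $X$. It is nonnegative at $X=6\sqrt{Q_n}$, because $6\sqrt{Q_n}\le\sqrt{\lambda_n}$. Thus $F_n$ increases strictly along every ray from $\bar\theta$ outside the ellipsoid $\{X\le6\sqrt{Q_n}\}$, and attains its minimum in that ellipsoid. ∎

### B.2 Proof of Theorem 1

Since $1/\lambda_m\le\tau_m$, Proposition 2 applies when $c_0\le1/4$. By Markov's inequality, with probability at least $1-2e^{-\ell}$, for all $n\ge m$,
$$
\|z_n\|^2\le C\ell\tau_m,\qquad Q_n\le C\ell^2\tau_m\le C(\ell\tau_m)^2\lambda_n .
$$
For $c_0$ small enough, Proposition 1 gives existence and the first bound. The remainder $\hat\theta_n-\theta^\star-z_n$ then has Euclidean norm at most $C\ell\tau_m\le C\sqrt{\ell\tau_m}$, which gives the second bound.

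The inner product of the remainder with $u$ is at most $C\ell\sqrt{\tau_m}\|u\|_{H_m^{-1}}\le C\sqrt\ell\|u\|_{H_m^{-1}}$ in absolute value. Lemma 1 with $p=4\ell$ and Markov's inequality bound $\sup_{n\ge m}|u^\top z_n|$, and the last claim follows. ∎

### B.3 Proof of Theorem 2

Fix $q>1$ and let $m_k=\min\{n:\lambda_n\ge q^k\}$. The $\eta_i$ lie in a compact set, so the increments of $\lambda_n$ are bounded and $\lambda_{m_k}\sim q^k$.

Apply Theorem 1 with $m=m_k$ and $\ell=2\log k$, noting that $\tau_{m_k}\le dq^{-k}$. The Borel–Cantelli lemma gives eventual existence and the bound on the remainder. In Euclidean norm, this remainder is $O(\log\log\lambda_n/\lambda_n)$. It remains to prove the law of the iterated logarithm for $z_n$. Let $\omega_n=\sqrt{2\log\log\lambda_n/\lambda_n}$.

**Upper bound.** Fix a unit vector $u$ and $\kappa\in(0,1)$, and let $\ell=(1+\kappa)\log k$. On $[m_k,m_{k+1})$, the sequence $v_n=u^\top H_n^{-1}u$ is nonincreasing and at most $q^{-k}$. Split this range into at most $\lceil1/\kappa\rceil$ intervals, on each of which $v_n$ varies by at most $\kappa q^{-k}$.

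On each interval, use (7) at the left endpoint with $V=B=q^{-k}$, and Lemma 1 with $p=\ell$ for the oscillation. For large $k$, outside an event of probability at most $3\lceil1/\kappa\rceil k^{-1-\kappa}$,
$$
\max_{m_k\le n<m_{k+1}}|u^\top z_n|\le(1+C\sqrt\kappa)\sqrt{2\ell q^{-k}}+C\ell q^{-k}.
$$
In this range, $\lambda_n<q^{k+1}$ and $\log\log\lambda_n\sim\log k$. By Borel–Cantelli, almost surely
$$
\limsup_n|u^\top z_n|/\omega_n\le(1+C\sqrt\kappa)\sqrt{q(1+\kappa)} .
$$
Let $\kappa\downarrow0$ and $q\downarrow1$. Taking $u$ in finer and finer finite nets of the sphere gives $\limsup_n\|z_n\|/\omega_n\le1$.

**Lower bound.** Take $q>4$ and $r=2/\sqrt q$. Let $u_k$ be a unit eigenvector of $H_{m_k}$ for the eigenvalue $\lambda_{m_k}$, and define
$$
Y_k=\sqrt{\lambda_{m_k}}\,u_k^\top z_{m_k}=\sum_ic_{k,i}\epsilon_i,\qquad c_{k,i}=\frac{u_k^\top x_i}{\sqrt{\lambda_{m_k}}}\mathbf 1\{i\le m_k\}.
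$$
Then $\operatorname{Var}Y_k=1$ and $|c_{k,i}|\le q^{-k/2}$. For $j<k$ with $j$ large,
$$
\operatorname{Cov}(Y_j,Y_k)=\sqrt{\lambda_{m_j}\lambda_{m_k}}\;u_j^\top H_{m_k}^{-1}u_k\le\sqrt{\lambda_{m_j}/\lambda_{m_k}}\le r .
$$
Define $Y'_k$ by replacing the $\epsilon_i$ with independent centered Gaussian variables of the same variances.

Fix a smooth $\phi$ with $\mathbf 1_{(-\infty,0]}\le\phi\le\mathbf 1_{(-\infty,1]}$. For an integer $K$, set $t=(1-r)\sqrt{2\log K}$ and $\Psi(y)=\prod_{K<k\le2K}\phi(y_k-t)$. The third partial derivatives of $\Psi$ are bounded uniformly in $K$. By compactness, $\mathbb E|\epsilon_i|^3+\sigma_i^3=O(\sigma_i^2)$ uniformly in $i$. Replacing the $\epsilon_i$ one at a time, as in Lindeberg's method, gives
$$
|\mathbb E\Psi(Y)-\mathbb E\Psi(Y')|=O\Big(\sum_i\sigma_i^2\Big(\sum_{K<k\le2K}|c_{k,i}|\Big)^3\Big)=O(K^3q^{-K/2}).
$$
Let $g_0,g_1,\ldots$ be independent standard Gaussian variables. By Slepian's inequality,
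$$
\mathbb E\Psi(Y')\le\mathbb P\Big(\sqrt r\,g_0+\sqrt{1-r}\max_{1\le k\le K}g_k\le t+1\Big).
$$
This tends to zero, because $\sqrt{1-r}>1-r$. Hence $\mathbb P(\max_{K<k\le2K}Y_k>t)\to1$, and almost surely this event occurs for infinitely many $K$. For $K<k\le2K$ we have $\log\log\lambda_{m_k}\sim\log K$, so $\limsup_n\|z_n\|/\omega_n\ge1-r$. Letting $q\to\infty$ concludes the proof. ∎

## C MAXIMAL INEQUALITY WITH ADVERSARIAL WEIGHTS

### C.1 A Covering Lemma

**Lemma 2.** *Let $\nu_1,\ldots,\nu_N$ be seminorms on a $d$-dimensional space $E$, and write $\nu_I=\sum_{i\in I}\nu_i$. There is a family $\mathcal I$ of intervals of $\{1,\ldots,N\}$, with each index in at most $d$ of them, such that for all $n\le N$ and $g\in E$,*
$$
\nu_{[1,n]}(g)\le A_d\max\{\nu_I(g):I\in\mathcal I,\ I\subset[1,n]\},\qquad A_d=2(3^d-1).
$$
*An empty maximum is zero.*

*Proof.* We use induction on $d$, the case $d=0$ being trivial. Write $P_n=\nu_{[1,n]}$, with $P_0=0$. Set $n_0=0$. Let $n_{k+1}$ be the first $n>n_k$ such that $P_n\ge2P_{n_k}$ on all of $E$. If there is none, set $n_{k+1}=N+1$ and stop. Note that $n_1=1$.

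For each $k\ge1$ with $n_k\le N$, put $(n_{k-1},n_k]$ in $\mathcal I$. By construction,
$$
P_{n_k}\le2\nu_{(n_{k-1},n_k]}.\tag{8}
$$

Suppose that $(n_k,n_{k+1})$ is nonempty. By minimality of $n_{k+1}$, some $v\in E$ satisfies $P_{n_k}(v)=1$ and $P_{n_{k+1}-1}(v)<2$. The Hahn–Banach theorem gives a linear form $\varphi$ with $\varphi(v)=1$ and $|\varphi|\le P_{n_k}$. For $g\in E$, put $g'=g-\varphi(g)v\in\ker\varphi$. Every $J\subset(n_k,n_{k+1})$ has $\nu_J(v)\le1$, so
$$
|\nu_J(g)-\nu_J(g')|\le P_{n_k}(g).\tag{9}
$$
Add to $\mathcal I$ the family given by the induction hypothesis for $(\nu_i)_{n_k<i<n_{k+1}}$ on $\ker\varphi$. Once this is done for all $k$, each index lies in at most $1+(d-1)$ intervals.

Let $n_k\le n<n_{k+1}$, and let $T$ be the maximum in the statement. By (8), $P_{n_k}(g)\le2T$, which settles the case $n=n_k$. Otherwise, two uses of (9) give
$$
P_n(g)\le4T+\nu_{(n_k,n]}(g')\le4T+A_{d-1}(T+2T)=A_dT .\qquad∎
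$$

### C.2 Proof of Theorem 5

For $p\ge2$, the union bound gives
$$
\big[\max_j|Y_j|\big]_p^2\le\Big(\sum_j[Y_j]_p^p\Big)^{2/p}\le\sum_j[Y_j]_p^2 .\tag{10}
$$
We use induction on $d$, with $C_{0,L}=0$. Hypothesis (4) passes to subspaces of $E$.

**Blocks.** Set $n_0=m$. Let $n_{k+1}$ be the first $n>n_k$ such that $|g|_n\ge2|g|_{n_k}$ for all $g\in E$. If there is none, set $n_{k+1}=N+1$ and stop. Then
$$
Z_m^E\le\max_k2^{-k}Y_k,\qquad Y_k=\max_{n_k\le n<n_{k+1}}\sup_D|f^E_{n,D}|_{n_k}.\tag{11}
$$
Fix $k$. By minimality of $n_{k+1}$, there is a deterministic $a\in E$ with $|a|_{n_k}=1$ and $|a|_{n_{k+1}-1}<2$. Let $E'=\{g\in E:\langle g,a\rangle_{n_k}=0\}$.

**Removing one direction.** Fix $D$ and $n\in[n_k,n_{k+1})$. Write $f=f^E_{n,D}$, $f'=f^{E'}_{n,D}$ and $\Delta=f-f'=sa+g$, with $g\in E'$. Then $|s|\le|\Delta|_{n_k}$. The equations defining $f$ and $f'$ give
$$
L^{-1}|\Delta|_{n_k}^2\le\langle\Delta,D\Delta\rangle_n=\langle\Delta,\zeta-Df'\rangle_n=s\,\langle a,\zeta-Df'\rangle_n .
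$$
Consequently,
$$
|f|_{n_k}\le Z^{E'}_{n_k}+L|\langle a,\zeta\rangle_n|+L^2\sum_{i\le n}|a_if'_i| .\tag{12}
$$

**The cross term.** Apply Lemma 2 on $E'$ to the seminorms $\nu_i(g)=|a_ig_i|$, $i<n_{k+1}$. The resulting family $\mathcal I$ is deterministic. With $a_I=(\sum_{i\in I}a_i^2)^{1/2}$, it satisfies $\sum_{I\in\mathcal I}a_I^2\le4d$. If $I\subset[1,n]$, then $n_k\vee\max I\le n$, and Cauchy–Schwarz gives $\nu_I(f')\le a_IZ^{E'}_{n_k\vee\max I}$. Therefore
$$
\sum_{i\le n}|a_if_i'|\le A_{d-1}\max_{I\in\mathcal I}a_IZ^{E'}_{n_k\vee\max I}.
$$
The right-hand side depends on neither $n$ nor $D$.

Bound the right-hand side of (12) by three times its largest term. By (4), (10) and the induction hypothesis,
$$
[Y_k]_p^2\le9\big(C_{d-1,L}^2+4L^2+4dL^4A_{d-1}^2C_{d-1,L}^2\big)K^2 .
$$
Applying (10) to (11) completes the induction. ∎

## D ANALYSIS WITH UNBOUNDED REGRESSORS

### D.1 The Clipped Estimator

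Let $\tilde\mu_i(t)=\mu(\eta_i+t)-\mu(\eta_i)$ for $|t|\le1$, extended continuously with slope $\sigma_i^2$ outside $[-1,1]$. When $\lambda_n>0$, the equation
$$
\sum_{i\le n}x_i\big(\tilde\mu_i(x_i^\top z)-\epsilon_i\big)=0
$$
has a unique root $\tilde z_n$, since its left-hand side is the gradient of a strongly convex function. If $\max_{i\le n}|x_i^\top\tilde z_n|\le1$, then $\theta^\star+\tilde z_n$ solves the original likelihood equation.

By (5), $\tilde\mu_i(x_i^\top\tilde z_n)=D_i\sigma_i^2x_i^\top\tilde z_n$ for some $D_i\in[1/e,e]$. Take
$$
E=\{(\sigma_ix_i^\top u)_{i\le N}:u\in\mathbb R^d\},\qquad\zeta_i=\epsilon_i/\sigma_i,\qquad L=e .
$$
Then $(\sigma_ix_i^\top\tilde z_n)_{i\le N}=f^E_{n,D}$. Letting $N\to\infty$, Theorem 5 therefore controls
$$
Z_m=\sup_{n\ge m}\|\tilde z_n\|_{H_m}.
$$

### D.2 Proof of Theorem 3

Every epoch is finite, and Assumption 3 gives $h_n\to0$. Together with $\lambda_n\to\infty$, this implies that
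$$
\bar h_m=\sup_{i\ge1}x_i^\top H_{i\vee m}^{-1}x_i\longrightarrow0 .
$$
For $n'\ge m$ and $i\le n'$, we have $|x_i^\top u|\le\sqrt{\bar h_m}\|u\|_{H_{n'}}$. By (7), hypothesis (4) holds with $m_0=m$ and $K=C(\sqrt p+p\sqrt{\bar h_m})$. Hence, for a constant $C_d$ and all $p\ge2$,
$$
\mathbb P\Big(Z_m>C_d\big(\sqrt p+p\sqrt{\bar h_m}\big)\Big)\le e^{-p}.\tag{13}
$$

First use (13) with $m=\min\{n:\lambda_n\ge2^k\}$ and $p=2\log k$. By Borel–Cantelli, almost surely
$$
\|\tilde z_n\|=o\big(\log\log\lambda_n/\sqrt{\lambda_n}\big).\tag{14}
$$

Next, for each large $k$ with $\xi_k>0$, use (13) at the first index $m_k$ of epoch $k$, with $p=\kappa/\sqrt{\xi_k}$. Assumption 3 makes the failure probabilities summable. Almost surely, for all large such $k$,
$$
\sqrt{\xi_k}\,Z_{m_k}\le C_d\Big(\sqrt\kappa\,\xi_k^{1/4}+\kappa\sqrt{\bar h_{m_k}}\Big)\longrightarrow0 .
$$
If $i$ belongs to epoch $k$, the eigenvalues of $H_{m_k}^{-1}H_i$ are at least 1 and their product is below 2. Thus $H_i\preceq2H_{m_k}$, and
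$$
\sup_{n\ge i}|x_i^\top\tilde z_n|\le\sqrt{h_i}\,\sup_{n\ge i}\|\tilde z_n\|_{H_i}\le\sqrt{2\xi_k}\,Z_{m_k}.
$$
This tends to zero as $i\to\infty$. For each fixed $i$, (14) gives $x_i^\top\tilde z_n\to0$. Hence $\max_{i\le n}|x_i^\top\tilde z_n|\to0$, and $\hat\theta_n=\theta^\star+\tilde z_n$ for all large $n$. ∎

### D.3 Proof of Corollary 1

By compactness, the $\sigma_i$ are bounded above and away from zero. The construction of Section D.1 applies with some finite $L$, and $\sum_ia_i\zeta_i$ converges almost surely for every square-summable $a$.

We use Nikishin's theorem (Nikishin, 1970; García-Cuerva and Rubio de Francia, 1985, Chapter VI) in the following form. For such a sequence $\zeta$ and any $\delta>0$, there are $K<\infty$ and an event $\Omega_\delta$ of probability at least $1-\delta$ such that, for all square-summable $a$,
$$
\Big[\mathbf 1_{\Omega_\delta}\sup_n|\langle a,\zeta\rangle_n|\Big]_2\le K\Big(\sum_ia_i^2\Big)^{1/2}.
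$$
Theorem 5 applied to $\mathbf 1_{\Omega_\delta}\zeta$ gives $\mathbb P(\Omega_\delta\cap\{Z_m>t\})\le C_{d,L}^2K^2/t^2$. Take $m=\min\{n:\lambda_n\ge2^k\}$ and $t^2=k^{1+\kappa/2}$. By Borel–Cantelli, $\tilde z_n$ has the announced rate almost surely on $\Omega_\delta$. The regressors are bounded, so the clipping is eventually inactive. Let $\delta\to0$. ∎

## E VANISHING LEVERAGES ARE NOT SUFFICIENT

We prove Theorem 4. The design repeats an experiment until an observation with a very large mean returns a zero count. Two observations with tiny means then transmit the resulting pull to a coordinate that was already well estimated.

**Setting.** Write $\theta=(t,s,u,w)$ and take $\theta^\star=(1,0,0,0)$. For $\rho>0$ and a linear form $l$ in $(s,u,w)$, the *observation $(\rho;l)$* has linear predictor $t\log\rho+l$. Its count is Poisson with mean $\rho$, whatever $l$ is.

**The design.** We proceed in finite stages. At stage $j$, choose $M$ exceeding by at least $j+1$ the total mean of all earlier observations involving $s$. Define, in this order,
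$$
J_1=\lceil Me^M\rceil,\qquad\rho_1=\frac1{MJ_1},\qquad R=2+\log\frac{2M^2}{\rho_1},\qquad T=3M^2e^{R+1},
$$
$$
J_2=\lceil Me^{M+T}\rceil,\qquad\rho_2=\frac1{MJ_1J_2},\qquad c=\log\frac{2M^2}{\rho_2}\ge1 .
$$
A large scale $\Lambda$ is chosen last. The stage opens with $(e^\Lambda;0)$, called the *anchor*, followed by $(M;s)$. It then runs rounds $a=1,\ldots,J_1$. With $U=\Lambda^a$, round $a$ starts with
$$
\text{(i) }(M;\,cUu),\qquad\text{(ii) }(\rho_1;\,s-Uu).
$$
It continues with trials $k=1,\ldots,J_2$. With $W=\Lambda^{(a-1)J_2+k}$, trial $k$ consists of
$$
\text{(iii) }(M;\,cWw),\qquad\text{(iv) }(T;\,Ww),\qquad\text{(v) }(\rho_2;\,cUu-cWw).
$$

**Leverages.** If $x=\sum_{i\le n}\beta_ix_i$, Cauchy–Schwarz gives $x^\top H_n^{-1}x\le\sum_i\beta_i^2/\sigma_i^2$. Observations of mean at least $M$ therefore have leverage at most $1/M$. Each regressor of type (ii) or (v) is the difference of two earlier regressors of mean $M$, plus $O(1/\Lambda)$ times the anchor. For large $\Lambda$, all leverages in a stage $j\ge2$ are thus at most $3/M$.

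The same argument bounds each diagonal entry of $H_n^{-1}$ by $3/M$ at the end of the stage. Hence $h_n\to0$ and $\lambda_n\to\infty$, which together imply $\max_{i\le n}x_i^\top H_n^{-1}x_i\to0$.

**A likely event.** Let $Y$ be the total count, up to the end of the stage, of the observations involving $s$. Its mean lies in $[M,2M]$. Let $\mathcal E$ be the event that:

- $1\le Y\le2M^2$;
- all counts of types (ii) and (v) in this stage vanish;
- for some $(a,k)$, count (i) of round $a$ and counts (iii) and (iv) of its trial $k$ vanish.

These conditions fail with probabilities at most $e^{-M}+1/M$, $2/M$ and $2e^{-M}$, respectively. Thus $\mathbb P(\mathcal E)\ge1-6/M$. Apart from the current anchor, the joint law of the counts does not depend on $\Lambda$.

**The limiting likelihood.** Fix a value of these counts in $\mathcal E$, and let $n$ be the last index of the trial $(a,k)$. Use the variables $\bar u=Uu$ and $\bar w=Ww$ of that trial. As $\Lambda\to\infty$, the function $F_n$ without its current anchor term converges locally uniformly to a continuous function $\Gamma(t,s,\bar u,\bar w)$. The coefficients belonging to smaller scales vanish in the limit. Up to an additive constant, $\Gamma(1,s,\bar u,\bar w)$ equals
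$$
M'e^s-Ys+\big(M+(k-1)\rho_2\big)e^{c\bar u}+Me^{c\bar w}+Te^{\bar w}+P_1+P_2,
$$
where $M'\ge M$, $P_1=\rho_1e^{s-\bar u}$ and $P_2=\rho_2e^{c(\bar u-\bar w)}$.

This function is strictly convex. Since $Y\ge1$, its sublevel sets are bounded in $s$, hence in $\bar u$, hence in $\bar w$. It thus has a unique minimizer $\vartheta=(s,\bar u,\bar w)$. The three first-order conditions give
$$
Te^{\bar w}\le cP_2\le P_1\le Y\le2M^2 .
$$
Suppose that $s\ge-2$. Then $P_1\le2M^2$ gives $\bar u\ge-R$, and $P_2\le2M^2$ gives $\bar w\ge\bar u-1$. It follows that $Te^{\bar w}\ge3M^2$, a contradiction. Hence $s<-2$.

**Choice of $\Lambda$.** With probability tending to one, the anchor count $y$ lies in $[e^\Lambda/2,2e^\Lambda]$. The anchor term is $\psi(t)=e^{\Lambda t}-y\Lambda t$. Uniformly over such $y$, its minimizer $t_\Lambda$ tends to 1, and $\psi-\min\psi$ tends to infinity uniformly outside any neighborhood of 1.

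Consider the cylinder $\{|t-1|\le\delta,\ \|(s,\bar u,\bar w)-\vartheta\|\le1\}$. For small $\delta$, the minimum of $\Gamma$ on its lateral boundary exceeds $\Gamma(1,\vartheta)$. For large $\Lambda$, the function $F_n$ is therefore larger on the whole boundary than at $(t_\Lambda,\vartheta)$. By convexity, the MLE exists and lies in the cylinder, so its $s$-coordinate is below $-1$.

Finitely many values of the counts carry all but $1/M$ of the probability, so a single deterministic $\Lambda$ serves for all of them. We also take it large enough that the anchor condition fails with probability at most $1/M$. Stage $j$ then contains an index $n$ with $\|\hat\theta_n-\theta^\star\|>1$, with probability at least $1-8/M$. This tends to one as $j\to\infty$, so almost surely infinitely many stages contain such an index. ∎
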